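\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calN}{\mathcal N}
\newcommand{\OO}{\mathbb O}
\newcommand{\sE}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bkl}{\operatorname{kl}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm d}

\title{\LARGE Asymmetry of Prescribed Errors in Testing\\ Gaussian Means and Covariances}
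\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In several standard models, the minimax testing rate depends on the level $\alpha$ and the target type II error $\beta$ only through the smaller of the two. We determine how far this symmetry can fail for i.i.d.\ Gaussian observations, with arbitrary composite hypotheses on the mean and the covariance and with $\alpha,\beta\le1/4$. Suppose that $n$ observations suffice for one error $e^{-L}$ and the other error $1/4$. We prove that $O(n+L/\log(e+L/n))$ observations then suffice to make both errors $e^{-L}$. The constant is universal, with no dependence on the dimension or the hypotheses, and the order is optimal in the worst case. Thus level and power are interchangeable, up to a constant factor in sample size, whenever $L=O(n)$. For general i.i.d.\ models the same exchange can require order $nL$ observations. The proof rests on a dimension-free inequality for random rotations of a Gaussian sample. We also find, up to universal constants and for every sample size and dimension, the minimax radius for testing that a centered Gaussian law has identity covariance against operator-norm alternatives. It grows polynomially in $\log(1/\alpha)$ but exponentially in $\log(1/\beta)/n$.
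\end{abstract}

\section{Introduction}

\subsection{Unequal error targets}

Let $\calP_0$ and $\calP_1$ be nonempty classes of laws for a single observation. A test on $n$ i.i.d.\ observations is a measurable function $\phi$ of the sample with values in $[0,1]$. We write $n_*(\alpha,\beta)$ for the least $n\ge1$ at which some test satisfies
\[
  \sup_{P\in\calP_0}P^n\phi\le\alpha,
  \qquad
  \sup_{P\in\calP_1}P^n(1-\phi)\le\beta,
\]
and set $n_*(\alpha,\beta)=\infty$ if there is none. Throughout, $\alpha,\beta\in(0,1/4]$, and
\[
  a=\log\frac1\alpha,\qquad b=\log\frac1\beta,\qquad
  L=a\vee b,\qquad \ell=a\wedge b,\qquad \delta=\alpha\wedge\beta=e^{-L}.
\]
The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants.

\citet[Theorem~2.1]{Kim2026} showed that the two targets impose separate information requirements. If such a test exists, and $Q_0,Q_1$ are any mixtures of the null and alternative laws of the sample, then
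\begin{equation}
\label{eq:kim}
  \KL(Q_0\|Q_1)\ge\bkl(1-\alpha\|\beta)\ge\frac b4,
  \qquad
  \KL(Q_1\|Q_0)\ge\bkl(1-\beta\|\alpha)\ge\frac a4.
\end{equation}
Here $\bkl$ is the binary Kullback--Leibler (KL) divergence, and the last inequality in each chain follows from $\bkl(u\|v)\ge u\log(1/v)-\log2$. In every example of that paper, however, the resulting rate depends on $(\alpha,\beta)$ only through $L$. The paper closes by asking for an understanding of problems in which the two targets enter differently.

Some cases are understood. \citet{PensiaJogLoh2024} characterize the sample complexity for two simple hypotheses with unequal errors, and \citet{VeraEsposito2026} give finite-sample bounds for composite hypotheses through R\'enyi divergences. For discrete identity testing with at least three symbols and total-variation separation below $1/2$, \citet{Zhang2026} shows that the smaller target determines the sample complexity up to logarithmic factors. In general the asymmetry can be very large. To test $\operatorname{Bern}(\delta/n)$ against $\operatorname{Bern}(2/n)$ with $n\ge4$, one may reject upon seeing a success among $n$ trials, which gives errors $(\delta,1/4)$. By \eqref{eq:kim}, errors $(\delta,\delta)$ require order $nL$ trials. Nothing beats repetition and majority vote in this example.

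We study the question for the whole multivariate normal family. The hypotheses are arbitrary sets of laws $N(\mu,\Sigma)$ on $\R^d$, and singular covariance matrices are allowed. This covers sparse principal components, Gaussian graphical models, factor models, canonical correlation, and linear regression with Gaussian design and noise. For covariance testing, detection thresholds at fixed error probabilities are given by \citet{CaiMa2013}, \citet{OnatskiMoreiraHallin2013} and \citet{BerthetRigollet2013}, among others.

\subsection{A rotation reduction for prescribed errors}

Our main result, Theorem~\ref{thm:exchange}, states that over all Gaussian problems with $n_*(\alpha,\beta)\le n$, the largest possible value of $n_*(\delta,\delta)$ is of order
\[
  n+\frac{L}{\ell/n+\log(e+L/n)}.
\]
The multiplicative cost in the Bernoulli example is therefore replaced by an additive one. Neither high dimension nor composite structure can create more asymmetry than is already present for two normal laws on the line. Theorem~\ref{thm:covariance} then describes the asymmetric regime completely in a standard problem, namely identity covariance testing in operator norm.

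The reduction behind Theorem~\ref{thm:exchange} uses the given test as a black box. We take a larger sample, mix its observations by a random rotation that preserves their joint law, and apply the test to the first few rotated observations. We reject if even a very small fraction of rotations leads to rejection. Markov's inequality controls the level. The difficulty is to show that, under the alternative, this fraction is rarely too small.

If fresh noise with covariance $\Sigma$ could be simulated, a bound of this kind would follow from the reverse hypercontractive inequality of \citet{Borell1982}; see also \citet{MosselOleszkiewiczSen2013}. Here $\Sigma$ is unknown, and the dimension may be far too large to estimate it. The rotated observations never leave the span of the original ones. We prove that rotations nevertheless supply enough randomness, uniformly in the dimension.

Rotations are a familiar device for calibrating tests in normal models \citep{Langsrud2005}. The closest geometric result that we know is the theorem of \citet{KlartagRegev2011} on sampling a subset of the sphere by a random equator. Our inequality concerns arbitrary events of $n$ observations jointly, and it holds down to failure probabilities whose exponent is of the optimal order.

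\section{Exchanging the type I and type II errors}
\label{sec:exchange}

For $n\in\N$, define
\[
  \mathsf N(n,\alpha,\beta)=n+\frac{L}{\ell/n+\log(e+L/n)}.
\]

\begin{theorem}[Worst-case asymmetry for Gaussian hypotheses]
\label{thm:exchange}
There are universal constants $c,C>0$ such that the following hold for all $n\in\N$ and $\alpha,\beta\in(0,1/4]$.
\begin{enumerate}[label=(\roman*)]
\item For every $d\ge1$ and all classes $\calP_0,\calP_1$ of Gaussian laws on $\R^d$,
\[
  n_*(\alpha,\beta)\le n
  \quad\Longrightarrow\quad
  n_*(\delta,\delta)\le C\,\mathsf N(n,\alpha,\beta).
\]
\item There are two simple Gaussian hypotheses on $\R$ for which $n_*(\alpha,\beta)\le n$ and $n_*(\delta,\delta)\ge c\,\mathsf N(n,\alpha,\beta)$.
\end{enumerate}
\end{theorem}

To state the inequality behind part (i), arrange $N$ observations as the rows of $X\in\R^{N\times d}$. Let $\OO_N$ be the group of orthogonal $N\times N$ matrices that fix $\one=(1,\dots,1)^\top$. Under $N(\mu,\Sigma)$ we can write $X=\one\mu^\top+Z\Sigma^{1/2}$ with $Z$ standard Gaussian. For $O\in\OO_N$,
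\begin{equation}
\label{eq:equivariance}
  OX=\one\mu^\top+(OZ)\Sigma^{1/2},
\end{equation}
so $OX$ has the same law as $X$. Given a test $\phi$ on $n\le N$ observations, set
\[
  U_\phi(X)=\int_{\OO_N}\phi\bigl((OX)_{1:n}\bigr)\,\dd O,
\]
where $\dd O$ is Haar probability measure and the subscript selects the first $n$ rows. Then $P^NU_\phi=P^n\phi$ for every Gaussian law $P$.

\begin{theorem}[Rotation inequality]
\label{thm:rotation}
There are universal constants $c_0,c_1,C_1>0$ with the following property. Let $P$ be a Gaussian law on $\R^d$, let $\phi$ be a test with $P^n\phi\ge1-c_0$, and let $N\ge C_1n$. Then
\[
  P^N\bigl\{U_\phi<e^{-C_1t}\bigr\}\le e^{-t}
  \qquad\text{for all }1\le t\le c_1N\log(N/n).
\]
\end{theorem}

The range of $t$ is optimal in order. Take $P=N(0,1)$ and $\phi=1\{\sum_{i\le n}x_i^2\ge cn\}$ with $c$ small. Then $U_\phi=0$ on the event $\sum_{i\le N}X_i^2<cn$, whose probability is at least $(c'n/N)^{N/2}$. Theorem~\ref{thm:rotation} is proved in Appendix~\ref{app:rotation}.

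\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
Interchanging the hypotheses if necessary, assume $\alpha=\delta$, so that $a=L$ and $b=\ell$.

\medskip\noindent\textit{Upper bound.}
A majority vote over an odd number $k$ of independent runs turns an error bound $p\le1/4$ into $\{4p(1-p)\}^{k/2}\le p^{k/10}$. This gives
\begin{equation}
\label{eq:majority}
  n_*(\delta,\delta)\lesssim nL/\ell.
\end{equation}
It also gives a test $\phi$ on $n_1\lesssim n$ observations with level at most $\delta^{C_1+1}$ and type II error at most $c_0$. Take
\[
  N=\left\lceil C\left(n+\frac L{\log(e+L/n)}\right)\right\rceil.
\]
We have $1+x/\log(e+x)\gtrsim\sqrt{e+x}$ for $x\ge0$. Hence, for $C$ large, $N\ge C_1n_1$ and $\log(N/n_1)\ge\frac12\log(e+L/n)$, and therefore $c_1N\log(N/n_1)\ge L$.

Reject when $U_\phi\ge\delta^{C_1}$. By Markov's inequality the level is at most $\delta$. By Theorem~\ref{thm:rotation} with $t=L$, the type II error is at most $\delta$ at every element of $\calP_1$. The smaller of $N$ and the bound \eqref{eq:majority} is at most $C\,\mathsf N(n,\alpha,\beta)$.

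\medskip\noindent\textit{Lower bound.}
For $N(0,1)$ against $N(\mu,1)$, choose $\mu$ so that the Neyman--Pearson test on $n$ observations has errors exactly $(\alpha,\beta)$. Then $n_*(\delta,\delta)\ge n_*(\alpha,\beta)=n$.

Next test $N(0,1)$ against $N(0,\lambda)$, where $\lambda=(2+3L/n)e^{1+2\ell/n}$. We use the Chernoff bounds
\begin{equation}
\label{eq:chisq}
  \mP(\chi_n^2>2n+3x)\le e^{-x},
  \qquad
  \mP(\chi_n^2\le nx)\le(ex)^{n/2},
  \qquad x>0;
\end{equation}
for the first, see \citet{LaurentMassart2000}. They show that rejecting when $\sum_{i\le n}X_i^2>2n+3L$ gives errors at most $(\alpha,\beta)$. Since $\KL(N(0,1)\|N(0,\lambda))\le\frac12\log\lambda$, \eqref{eq:kim} yields
\[
  n_*(\delta,\delta)\ge\frac{L}{2\log\lambda}\gtrsim\frac{L}{\ell/n+\log(e+L/n)}.
\]
One of these two examples proves (ii).
\end{proof}

\begin{corollary}[When the smaller target determines the rate]
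\label{cor:symmetry}
Let $\calP_0,\calP_1$ be classes of Gaussian laws on $\R^d$, and let $\alpha,\beta\in(0,1/4]$.
\begin{enumerate}[label=(\alph*)]
\item We have $n_*(\alpha,\beta)+L\asymp n_*(\beta,\alpha)+L\asymp n_*(\delta,\delta)+L$.
\item If at least one pair $P\in\calP_0$, $P'\in\calP_1$ satisfies $\KL(P\|P')+\KL(P'\|P)\le\kappa$, then
\[
  n_*(\alpha,\beta)\le n_*(\delta,\delta)\le C(1+\kappa)\,n_*(\alpha,\beta).
\]
\item Suppose that $N\ge CL$ and that some null and alternative mixtures for $N$ observations satisfy $\min\{\KL(Q_0\|Q_1),\KL(Q_1\|Q_0)\}<L/4$. Then $n_*(\alpha,\beta)\ge N/C$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:exchange} gives $n_*(\alpha,\beta)\le n_*(\delta,\delta)\le C_0\{n_*(\alpha,\beta)+L\}$ for a universal $C_0$, which proves (a). Under (b), \eqref{eq:kim} gives $L\le4\kappa\,n_*(\alpha,\beta)$ whenever $n_*(\alpha,\beta)$ is finite. Under (c), \eqref{eq:kim} gives $n_*(\delta,\delta)>N$, and we take $C=2C_0$.
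\end{proof}

In part (b), the pair need not be anywhere near least favourable. A single pair at bounded divergence forces the entire composite problem to be symmetric. Part (c) addresses a difficulty raised by \citet{Kim2026}, that prescribed-error lower bounds may need control of the reverse mixture divergence. In Gaussian problems with $N\ge CL$, either direction suffices for both targets. In particular, one may use the classical second-moment bound $\log\{1+\chi^2(Q_1\|Q_0)\}<L/4$.

\section{Covariance testing}
\label{sec:covariance}

We now turn to a problem in which the regime $L\gg n$ can be worked out in full. Observe $X_1,\dots,X_n$ independently from $N(0,\Sigma)$ on $\R^d$, and test
\[
  \Sigma=I_d\qquad\text{against}\qquad\|\Sigma-I_d\|_{\op}\ge\rho.
\]
Let $\rho_{d,n}(\alpha,\beta)$ be the infimum of those $\rho>0$ for which errors $(\alpha,\beta)$ are achievable.

\begin{theorem}[Covariance testing with prescribed errors]
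\label{thm:covariance}
For $d,n\in\N$ and $\alpha,\beta\in(0,1/4]$, define
\[
  r=\frac{\sqrt{(d+a)(n+a)}}{n}.
\]
Then
\[
  \rho_{d,n}(\alpha,\beta)\asymp\sqrt{\frac bn}+(1+r)\,\beta^{-2/n}-1.
\]
The lower bound already holds for rank-one alternatives $\Sigma=I_d+\lambda vv^\top$.
\end{theorem}

When $L\le n$, the radius is of order $\sqrt{(d+L)/n}$, which is symmetric in the two targets. Beyond that point they separate. Lowering the level costs $(\sqrt{da}+a)/n$, whereas lowering the type II error multiplies the radius by $e^{2b/n}$. For a spike of size $\sqrt d$, the sample complexities differ by a power of $L$.

\begin{corollary}[Different exponents for level and power]
\label{cor:exponents}
Let $\delta\le1/4$, $d\ge L=\log(1/\delta)$ and $\rho=\sqrt d$. Then, in the problem above,
\[
  n_*(\delta,1/4)\asymp\sqrt L,
  \qquad
  n_*(1/4,\delta)\asymp\frac{L}{\log(e+L)}.
\]
\end{corollary}

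This problem therefore attains the worst case allowed by Theorem~\ref{thm:exchange}. Both results are proved in Appendix~\ref{app:covariance}.

\section{Discussion}

For i.i.d.\ Gaussian data, the level and the target type II error can affect the order of the sample complexity differently only when one of them is exponentially small in the sample size. Theorem~\ref{thm:exchange} gives the largest possible difference, and Theorem~\ref{thm:covariance} shows it occurring in a standard high-dimensional problem.

Several questions remain. Our universal constants are far from optimal. A Monte Carlo version of the rotation test uses a number of rotations polynomial in $1/\delta$, so the reduction is not efficient at exponentially small errors. Finally, Theorem~\ref{thm:exchange} identifies the worst-case cost of reaching the symmetric target $(\delta,\delta)$. When $L\gg n$, we have not determined the worst-case cost of reaching an intermediate unequal target.

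\begin{thebibliography}{99}

\bibitem[Berthet and Rigollet(2013)]{BerthetRigollet2013}
Q.~Berthet and P.~Rigollet. Optimal detection of sparse principal components in high dimension. \emph{Annals of Statistics}, 41, 2013.

\bibitem[Borell(1982)]{Borell1982}
C.~Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 180, 1982.

\bibitem[Borell(1985)]{Borell1985}
C.~Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 70, 1985.

\bibitem[Cai and Ma(2013)]{CaiMa2013}
T.~T. Cai and Z.~Ma. Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli}, 19, 2013.

\bibitem[Davidson and Szarek(2001)]{DavidsonSzarek2001}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

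\bibitem[Ellis et~al.(2016)]{Ellis2016}
D.~Ellis, E.~Friedgut, G.~Kindler, and A.~Yehudayoff. Geometric stability via information theory. \emph{Discrete Analysis}, 2016.

\bibitem[Gross(1975)]{Gross1975}
L.~Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97, 1975.

\bibitem[Janson(1997)]{Janson1997}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kim(2026)]{Kim2026}
I.~Kim. High-confidence minimax testing with prescribed errors. arXiv:2606.31593, 2026.

\bibitem[Kindler and O'Donnell(2012)]{KindlerODonnell2012}
G.~Kindler and R.~O'Donnell. Gaussian noise sensitivity and Fourier tails. In \emph{IEEE Conference on Computational Complexity}, 2012.

\bibitem[Klartag and Regev(2011)]{KlartagRegev2011}
B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. In \emph{ACM Symposium on Theory of Computing}, 2011.

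\bibitem[Langsrud(2005)]{Langsrud2005}
\O.~Langsrud. Rotation tests. \emph{Statistics and Computing}, 15, 2005.

\bibitem[Laurent and Massart(2000)]{LaurentMassart2000}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28, 2000.

\bibitem[Ledoux(1994)]{Ledoux1994}
M.~Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. \emph{Bulletin des Sciences Math\'ematiques}, 118, 1994.

\bibitem[Mossel et~al.(2013)]{MosselOleszkiewiczSen2013}
E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geometric and Functional Analysis}, 23, 2013.

\bibitem[Onatski et~al.(2013)]{OnatskiMoreiraHallin2013}
A.~Onatski, M.~J. Moreira, and M.~Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics}, 41, 2013.

\bibitem[Pensia et~al.(2024)]{PensiaJogLoh2024}
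A.~Pensia, V.~Jog, and P.-L. Loh. The sample complexity of simple binary hypothesis testing. arXiv:2403.16981, 2024.

\bibitem[Vera-Sig\"uenza and Esposito(2026)]{VeraEsposito2026}
E.~Vera-Sig\"uenza and A.~R. Esposito. Finite sample bounds for composite hypothesis testing. arXiv:2608.28068, 2026.

\bibitem[Zhang(2026)]{Zhang2026}
X.~Zhang. Tilt and hide: Instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951, 2026.

\end{thebibliography}

\appendix

\section{Proof of the rotation inequality}
\label{app:rotation}

Let $\gamma_k$ be the standard Gaussian measure on $\R^{k\times d}$, and write $\gamma_k|_B=\gamma_k(\,\cdot\mid B)$. A Borel function or set is \emph{invariant} if it is unchanged by left multiplication by $\OO_k$. For $j\le k$, let $\sE_jf$ be the function of the first $j$ rows obtained by integrating out the others. If $f$ is invariant, then so is $\sE_jf$, and so is each section of $f$ obtained by fixing the first $j$ rows. Also, $\OO_k$ contains all permutations of the rows.

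Our goal is to show that, if $B\subset\R^{N\times d}$ is invariant and $\gamma_N(B)\ge e^{-t}$, then $\sE_n1_B\ge e^{-Ct}$ with probability bounded below. We integrate out one row at a time. An isoperimetric argument handles the case where $t$ is at most a small multiple of the number of rows. An entropy argument reduces larger $t$ to that case. Both rely on the following comparison.

\subsection{Noise on one row and noise on all rows}

For $u\in[0,\infty]$, let $T_u$ be the Ornstein--Uhlenbeck operator with correlation $e^{-u}$ on every row. Let $T_u^{\rm last}$ apply the same noise to the last row only. Inner products are taken in $L_2(\gamma_k)$.

\begin{lemma}[Noise comparison]
\label{lem:comparison}
If $k\ge4$, $0<u\le1$ and $f\in L_2(\gamma_k)$ is invariant, then
\[
  \langle f,(I-T_{u/k})f\rangle\le72\,\langle f,(I-T_u^{\rm last})f\rangle.
\]
\end{lemma}

\begin{proof}
Let $v=Oe_k$, with $O$ uniform on $\OO_k$. By invariance, the right side is unchanged if the noise is applied in the direction $v\in\R^k$ instead of $e_k$.

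Identify the $j$th Hermite chaos with the symmetric tensors in $(\R^k\otimes\R^d)^{\otimes j}$. A Gaussian noise operator with symmetric correlation matrix $A$ acts there as $A^{\otimes j}$ \citep[Chapter~4]{Janson1997}. Thus $T_{u/k}$ acts as $e^{-ux}$, where $x=j/k$. Noise in direction $v$ acts as $e^{-u\calN_v}$ on $(\R^k)^{\otimes j}$ and as the identity on $(\R^d)^{\otimes j}$, where
\[
  \calN_v=\sum_{i=1}^j(vv^\top)_i
\]
and subscripts indicate tensor factors. It therefore suffices to prove, for $j\ge1$, that
\begin{equation}
\label{eq:operator}
  \mE(I-e^{-u\calN_v})\succeq\tfrac1{72}(1-e^{-ux})I
  \qquad\text{on }(\R^k)^{\otimes j}.
\end{equation}

The vectors $Oe_1,\dots,Oe_k$ have the same law. Hence $\mE vv^\top=I/k$ and $\mE\calN_v=xI$. Moreover, $v$ is uniform on a $(k-2)$-dimensional sphere of radius at most one. For any $k\times k$ matrix $M$, the spherical Poincar\'e inequality gives
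\[
  \operatorname{Var}(v^\top Mv)\le\frac{\mE|(M+M^\top)v|^2}{k-2}\le\frac{8\|M\|_F^2}{k^2}.
\]
Since $\mE v^\top Mv=\operatorname{tr}(M)/k$, this says that
\begin{equation}
\label{eq:fourth}
  \mE(vv^\top\otimes vv^\top)\preceq\frac{\Omega+8I}{k^2},
  \qquad
  \Omega=\sum_{p,q}e_pe_q^\top\otimes e_pe_q^\top.
\end{equation}

We control $\Omega$ by the usual Casimir computation. Put $A_{pq}=e_pe_q^\top-e_qe_p^\top$, and let $F$ swap two tensor factors. Then
\[
  \sum_{p<q}A_{pq}^2=-(k-1)I,
  \qquad
  \sum_{p<q}A_{pq}\otimes A_{pq}=\Omega-F.
\]
The operator $\sum_i(A_{pq})_i$ is antisymmetric, so its square is negative semidefinite. Summing these squares over $p<q$ and using $F\preceq I$ gives
\[
  \sum_{i\ne i'}\Omega_{ii'}\preceq\{j(k-1)+j(j-1)\}I.
\]
Together with \eqref{eq:fourth}, this yields $\mE\calN_v^2\preceq(2x+9x^2)I$.

Set $\sigma=\min\{u,1/(9x)\}$. For $y\ge0$,
\[
  1-e^{-uy}\ge\tfrac12\min\{1,\sigma y\}\ge\tfrac12(\sigma y-\sigma^2y^2/4).
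\]
Applying this to $\calN_v$ and averaging, we obtain
\[
  \mE(I-e^{-u\calN_v})
  \succeq\frac{\sigma x}2\left(1-\frac\sigma2-\frac{9\sigma x}4\right)I
  \succeq\frac{\sigma x}8I
  \succeq\frac{\min\{ux,1\}}{72}I.
\]
This proves \eqref{eq:operator}.
\end{proof}

\begin{lemma}[Boundary of an invariant set]
\label{lem:boundary}
Let $k\ge4$, let $Z\sim\gamma_k$, and obtain $Z'$ by resampling the last row. There is a universal $c_2\in(0,1]$ such that, if $B$ is invariant and $\gamma_k(B)\le e^{-y}$ with $1\le y\le k$, then
\[
  \mP(Z\in B,\ Z'\notin B)\ge c_2\sqrt{y/k}\;\gamma_k(B).
\]
\end{lemma}

\begin{proof}
Assume $\gamma_k(B)>0$. Since $T_\infty^{\rm last}\preceq T_1^{\rm last}$, Lemma~\ref{lem:comparison} bounds the left side below by $\frac1{72}\langle1_B,(I-T_{1/k})1_B\rangle$. By the theorem of \citet{Borell1985}, half-spaces maximize $\langle1_B,T_u1_B\rangle$ among sets of a given Gaussian measure. Hence
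\[
  \langle1_B,(I-T_{1/k})1_B\rangle
  \ge\mP\Bigl(\xi>z,\ e^{-1/k}\xi+\sqrt{1-e^{-2/k}}\,\zeta\le z\Bigr).
\]
Here $\xi,\zeta$ are independent standard normal variables and $\mP(\xi>z)=\gamma_k(B)$, so that $z\gtrsim\sqrt y$. Since $1-e^{-2/k}\ge1/k$, the event occurs when $z<\xi\le z+k^{-1/2}$ and $\zeta\le-1$. Finally,
\[
  \mP(\xi\le z+k^{-1/2}\mid\xi>z)\ge1-e^{-z/\sqrt k}\gtrsim\sqrt{y/k}.
  \qedhere
\]
\end{proof}

For a product set of measure $e^{-y}$, the corresponding factor is only $1-e^{-y/k}\le y/k$. The square root in Lemma~\ref{lem:boundary} is the gain from rotation invariance.

\subsection{Sets of moderately small measure}

Write $\|f\|_\theta=(\mE f^\theta)^{1/\theta}$ for $f\ge0$ and $0<\theta<1$. The next lemma adapts two classical ideas to the deletion of a row: passing from isoperimetry to a logarithmic Sobolev inequality \citep[see][]{Ledoux1994}, and varying the exponent of a norm along a flow \citep{Gross1975}.

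\begin{lemma}[Lowering the exponent]
\label{lem:step}
There is a universal $c_3\in(0,1/2]$ with the following property. Let $j\ge4$ and $0<\theta\le1/2$, and let $f:\R^{j\times d}\to[0,1]$ be invariant with $\|f\|_\theta\ge e^{-j/2}$. If $\theta/2\le\vartheta\le\theta$ and $\theta-\vartheta\le c_3\sqrt\theta/j$, then
\[
  \log\|\sE_{j-1}f\|_\vartheta\ge\log\|f\|_\theta-5\left(\frac1\vartheta-\frac1\theta\right).
\]
\end{lemma}

\begin{proof}
For $s\in\{\theta,\vartheta\}$, put $g_s=f^s/\mE f^s$ and $H_s=\mE g_s\log_+g_s$. Since $f\le1$ and $\mE f^s\ge\mE f^\theta\ge e^{-\theta j/2}$, we have $g_s\le e^{sj}$.

\medskip\noindent\textit{Gain from deleting a row.}
Let $Z,Z'$ be as in Lemma~\ref{lem:boundary}. Write
\[
  g=g_\vartheta(Z),\qquad g'=g_\vartheta(Z'),\qquad
  \bar g=g\vee g',\qquad \omega=\frac{|g-g'|}{g+g'},
\]
with $0/0=0$. Put $p=1/\vartheta\ge2$ and $\psi(x)=[\{(1+x)^p+(1-x)^p\}/2]^{1/p}$ on $[0,1]$. The function $\sE_{j-1}f$ is the conditional mean of $\{f(Z)+f(Z')\}/2$ given the shared rows. Jensen's inequality therefore gives
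\[
  G\coloneqq\frac{\mE(\sE_{j-1}f)^\vartheta}{\mE f^\vartheta}-1
  \ge\mE\left[\frac{g+g'}2\{\psi(\omega)-1\}\right]\ge0.
\]
The second derivative of $\psi^p$ is at least $p^2/4$, so $\psi(x)^p\ge1+p^2x^2/8$. Thus $\psi(x)-1\ge px^2/16$ for $x\le1/p$. Convexity of $\psi$ then gives $\psi(x)-1\ge x/16$ for $x\ge1/p$. Consequently, for every $\lambda\in[0,1]$,
\[
  16\{\psi(\omega)-1\}\ge\min\{\omega^2/\vartheta,\omega\}\ge\lambda\omega-\lambda^2\vartheta.
\]
Take $\lambda=\kappa\{\log_+\bar g/(\vartheta j)\}^{1/2}\le1$, where $\kappa=c_2/4$. Since $\mE\bar g\log_+\bar g\le2H_\vartheta$,
\begin{equation}
\label{eq:gain}
  16G\ge\frac{\kappa}{2\sqrt{\vartheta j}}\,\mE\Bigl[|g-g'|\sqrt{\log_+\bar g}\Bigr]-\frac{2\kappa^2}{j}H_\vartheta.
\end{equation}
The set $\{g_\vartheta>z\}$ is invariant, has measure at most $1/z$, and is empty when $\log z>j$. By Lemma~\ref{lem:boundary},
\begin{align*}
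  \mE\Bigl[|g-g'|\sqrt{\log_+\bar g}\Bigr]
  &\ge2\int_e^\infty\sqrt{\log z}\;\mP(g'\le z<g)\,\dd z\\
  &\ge\frac{2c_2}{\sqrt j}\int_e^\infty\log z\;\mP(g>z)\,\dd z
  \ge\frac{2c_2}{\sqrt j}(H_\vartheta-1).
\end{align*}
Inserting this in \eqref{eq:gain} gives $G\ge c_2^2(H_\vartheta-2)_+/(128j\sqrt\vartheta)$. This lower bound is at most one, because $H_\vartheta\le\vartheta j$. Hence, with $c_4=c_2^2/256$,
\begin{equation}
\label{eq:gain-norm}
  \log\|\sE_{j-1}f\|_\vartheta\ge\log\|f\|_\vartheta+\frac{c_4}{j\vartheta^{3/2}}(H_\vartheta-2)_+.
\end{equation}

\medskip\noindent\textit{Loss from changing the exponent.}
The function $x\mapsto\log\|f\|_{1/x}$ is convex. Its derivative at $1/\theta$ is $-\mE g_\theta\log g_\theta\ge-H_\theta$. With $\Delta=1/\vartheta-1/\theta$, it follows that
\begin{equation}
\label{eq:loss}
  \log\|f\|_\vartheta\ge\log\|f\|_\theta-\Delta H_\theta,
  \qquad
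  \Delta\le\frac{c_3}{j\vartheta^{3/2}}.
\end{equation}
Since $\mE g_\theta^{\vartheta/\theta}\le1$, we have
\[
  g_\vartheta\ge g_\theta^{\vartheta/\theta}\ge e^{-(\theta-\vartheta)j}g_\theta\ge g_\theta/2.
\]
Thus $H_\vartheta\ge(H_\theta-1)/2$. For $c_3=c_4/2$, the last term in \eqref{eq:gain-norm} is therefore at least $\Delta(H_\theta-5)$. Combining this with \eqref{eq:loss} proves the lemma.
\end{proof}

\begin{proposition}[Projection of a moderately small set]
\label{prop:moderate}
There are universal constants $K\ge1$ and $h_0\in(0,1)$ such that, if $B\subset\R^{k\times d}$ is invariant, $\gamma_k(B)\ge e^{-t}$, $1\le t\le h_0k$ and $n\le k/K$, then
\[
  \gamma_n\{\sE_n1_B\ge e^{-14t}\}\ge e^{-7}.
\]
\end{proposition}

\begin{proof}
Choose $K$ with $c_3\log(K/2)\ge2$. Set $h_0=1/(24K)$ and $j_1=\lceil k/K\rceil$, so that $j_1\ge24t$. Let $f_j=\sE_j1_B$, and define
\[
  \theta_k=\frac12,
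  \qquad
  \theta_{j-1}=\max\left\{\frac1{2t},\ \theta_j-\frac{c_3\sqrt{\theta_j}}j\right\},
  \qquad j_1<j\le k.
\]
We have $\theta_{j-1}\ge\theta_j/2$, because $j\sqrt{\theta_j}\ge1$. We claim that
\[
  \log\|f_j\|_{\theta_j}\ge-2t-5/\theta_j,\qquad j_1\le j\le k.
\]
This holds for $j=k$. If it holds for some $j>j_1$, then $\log\|f_j\|_{\theta_j}\ge-12t\ge-j/2$, and Lemma~\ref{lem:step} gives it for $j-1$.

Until $\theta_j$ reaches $1/(2t)$, its square root decreases by at least $c_3/(2j)$ at each step. Since $\sum_{j_1<j\le k}1/j\ge\log(K/2)$, we must have $\theta_{j_1}=1/(2t)$. By Jensen's inequality,
\[
  \mE f_n^{1/(2t)}\ge\mE f_{j_1}^{1/(2t)}\ge e^{-6}.
\]
As $f_n\le1$, the event $f_n^{1/(2t)}\ge e^{-7}$ has probability at least $e^{-6}-e^{-7}\ge e^{-7}$.
\end{proof}

\subsection{Sets of exponentially small measure}

The Loomis--Whitney inequality says that projecting a permutation-invariant set onto $k-1$ rows cannot increase its exponent per row, $k^{-1}\log(1/\gamma_k(B))$. We need a strict decrease. As in \citet{Ellis2016}, near equality forces an approximate product structure. We first show that rotation invariance rules this out in every dimension. Write $d_{\rm H}^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$.

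\begin{lemma}[Invariant sets are far from products]
\label{lem:product}
For each $\eta\in(0,1)$ there is an integer $m\ge4$, independent of $d$, with the following property. If $D\subset\R^{m\times d}$ is invariant with $\gamma_m(D)>0$, and $S\subset\R^d$ satisfies $0<\gamma_1(S)\le1-\eta$, then
\[
  d_{\rm H}\bigl(\gamma_m|_D,\ (\gamma_1|_S)^{\otimes m}\bigr)\ge\frac1{300}.
\]
\end{lemma}

\begin{proof}
Take $m=q^2$ for an integer $q\ge\max\{600,2/\eta\}$. Define
\[
  s(u)=1-\frac{\langle1_S,T_u1_S\rangle}{\gamma_1(S)}.
\]
The Hermite expansion shows that $s$ is continuous and nondecreasing, with $s(0)=0$ and $s(1)\ge(1-e^{-1})\eta\ge1/q$. Choose $u\in(0,1]$ with $s(u)=1/q$.

We use the subadditivity of rotation sensitivity \citep{KindlerODonnell2012}. Let $\tau\in(0,\pi/2)$ satisfy $\cos\tau=e^{-u/m}$. The series of $-\log\cos\tau$ in powers of $\tau^2$ has nonnegative coefficients and first term $\tau^2/2$. Hence $q\tau\le\sqrt2<\pi/2$ and $\cos(q\tau)\le e^{-u}$. For independent $\xi,\xi'\sim\gamma_1$, put $\xi_i=\cos(i\tau)\xi+\sin(i\tau)\xi'$. If $\xi_0\in S$ and $\xi_q\notin S$, then one of the $q$ steps leaves $S$. Therefore $s(u)\le q\,s(u/m)$, that is, $s(u/m)\ge1/m$.

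Let $f$ and $g$ be the indicators of $D$ and $S^m$, normalized in $L_2(\gamma_m)$. The Hellinger distance in the statement is $\varrho=\|f-g\|_2$. By the product structure of $g$,
\[
  \langle g,(I-T_{u/m})g\rangle=1-\{1-s(u/m)\}^m\ge0.63,
  \qquad
  \langle g,(I-T_u^{\rm last})g\rangle=\frac1q.
\]
Replacing $g$ by $f$ changes each quadratic form by at most $2\varrho$. Lemma~\ref{lem:comparison} now gives $0.63-2\varrho\le72(1/q+2\varrho)$, so $\varrho\ge0.51/146>1/300$.
\end{proof}

\begin{proposition}[Decrease of the exponent per row]
\label{prop:small}
There are universal constants $k_0,\varepsilon,C_2>0$ with the following property. Let $k\ge k_0$, and let $B\subset\R^{k\times d}$ be invariant with $\gamma_k(B)=e^{-t}$ and $h_0k\le t<\infty$. Then there is an invariant $B'\subset\R^{(k-1)\times d}$, of measure $e^{-t'}$, such that
\[
  \frac{t'}{k-1}\le\frac tk-\frac{\varepsilon}{k-1},
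  \qquad
  \sE_{k-1}1_B\ge e^{-C_2(t-t')}1_{B'}.
\]
\end{proposition}

\begin{proof}
Take $m$ from Lemma~\ref{lem:product} with $\eta=1-e^{-h_0/2}$, and set $k_0=2m$. We take $\varepsilon\in(0,1/10)$ sufficiently small in terms of $h_0$ and $m$. Write $h=t/k$ and $W=-\log\sE_{k-1}1_B\ge0$. In this proof, probabilities and expectations refer to $Z\sim\gamma_k|_B$.

For $w\ge0$, the invariant set $B_w=\{\sE_{k-1}1_B\ge e^{-w}\}$ satisfies
\[
  \Gamma(w)\coloneqq\log\frac{\gamma_{k-1}(B_w)}{\gamma_k(B)}=\log\mE\bigl[e^W1\{W\le w\}\bigr].
\]
It suffices to find $w$ with $\Gamma(w)\ge h+\varepsilon$ and $w\le C_2\Gamma(w)$, and then to take $B'=B_w$.

\medskip\noindent\textit{Truncation.}
Let $w_0=2h+C_3$, where $C_3\ge2$ is large in terms of $\varepsilon$, and set $C_2=2+C_3/h_0$. If $\Gamma(w)\ge w/2$ for some $w\ge w_0$, we are done. Otherwise, $\mP(w-1<W\le w)\le e^{1-w/2}$ for all $w\ge w_0$. By the choice of $C_3$,
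\[
  \mP(W>w_0)\le\mE[W1\{W>w_0\}]\le\varepsilon.
\]
Since $w_0\le C_2h$, it remains to show that $\Gamma(w_0)\ge h+\varepsilon$. Suppose not. Then $\widetilde W=W1\{W\le w_0\}$ satisfies
\begin{equation}
\label{eq:near-equality}
  \mE e^{\widetilde W}\le e^{h+\varepsilon}+\varepsilon\le e^{h+2\varepsilon},
  \qquad\text{and hence}\qquad
  \mE W\le h+3\varepsilon.
\end{equation}

\medskip\noindent\textit{Approximate independence.}
Let $I_i$ be the expected KL divergence of the conditional law of row $i$, given the preceding rows, from $\gamma_1$. The chain rule gives $\sum_{i\le k}I_i=hk$. Exchangeability and convexity give $I_1\le\dots\le I_k$. Given the first $k-1$ rows, the last row has law $\gamma_1|_S$, where $S$ is the corresponding section of $B$ and $\gamma_1(S)=e^{-W}$. Thus $h\le I_k=\mE W\le h+3\varepsilon$. From
\[
  hk\le(k-m+1)I_{k-m+1}+(m-1)(h+3\varepsilon)
\]
and $k\ge2m$, we get $I_{k-m+1}\ge h-3\varepsilon$.

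Given the first $k-m$ rows, the remaining rows have law $\gamma_m|_D$ for an invariant section $D$. Let $\nu$ be the common one-row marginal of this law. By the chain rule and exchangeability,
\begin{align*}
  \mE\KL\bigl(\gamma_m|_D\,\big\|\,\nu^{\otimes m}\bigr)&=\sum_{i>k-m}I_i-mI_{k-m+1}\le6m\varepsilon,\\
  \mE\KL\bigl(\gamma_1|_S\,\big\|\,\nu\bigr)&=I_k-I_{k-m+1}\le6\varepsilon.
\end{align*}
The bound $d_{\rm H}^2\le\KL$, additivity of KL over products, and the triangle inequality yield
\begin{equation}
\label{eq:near-product}
  \mE\,d_{\rm H}^2\bigl(\gamma_m|_D,\ (\gamma_1|_S)^{\otimes m}\bigr)\le24m\varepsilon.
\end{equation}

\medskip\noindent\textit{Contradiction.}
Let $\chi(x)=e^x-1-x$, which is nonnegative and decreases on $(-\infty,0]$. Since $\mE\widetilde W\ge h-\varepsilon$, \eqref{eq:near-equality} gives $\mE\chi(\widetilde W-h)\le4\varepsilon$. As $h\ge h_0$,
\[
  \mP(W\le h_0/2)\le\frac{4\varepsilon}{\chi(-h_0/2)}\le\frac12
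\]
for $\varepsilon$ small. Therefore $\gamma_1(S)\le1-\eta$ with probability at least $1/2$. By Lemma~\ref{lem:product}, the left side of \eqref{eq:near-product} is at least $1/(2\cdot300^2)$. This is a contradiction for $\varepsilon$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rotation}}

\begin{proof}
By \eqref{eq:equivariance}, we may replace $\phi(x)$ by $\phi(\one\mu^\top+x\Sigma^{1/2})$ and assume $P=\gamma_1$. Fix an integer $K'\ge\max\{K,k_0,1/h_0\}$. Put $c_0=e^{-7}/2$ and $c_1=\varepsilon/2$, and take $C_1\ge(K')^2$. The set $B=\{U_\phi<e^{-C_1t}\}$ is invariant. Suppose that $\gamma_N(B)>e^{-t}$.

Start from $B_N=B$, and write $t_k=-\log\gamma_k(B_k)$. As long as $k>K'n$ and $t_k>h_0k$, obtain $B_{k-1}$ from $B_k$ by Proposition~\ref{prop:small}. The procedure must stop with $t_k\le h_0k$. Indeed, if it reaches $k=K'n$, then
\[
  \frac{t_k}k\le\frac tN-\varepsilon\log\frac N{K'n}
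  \le\left(c_1-\frac\varepsilon2\right)\log\frac Nn=0.
\]
The losses in Proposition~\ref{prop:small} telescope, so at the stopping index
\[
  \sE_k1_B\ge e^{-C_2t}1_{B_k}.
\]
We have $1\vee t_k\le\min\{t,h_0k\}$ and $n\le k/K$. Proposition~\ref{prop:moderate}, applied to $B_k$, shows that
\[
  A=\{\sE_n1_B\ge e^{-(C_2+14)t}\}
\]
has measure at least $2c_0$. Since $\int(1-\phi)\,\dd\gamma_n\le c_0$, it follows that $\int_A\phi\,\dd\gamma_n\ge c_0$. By invariance of $B$ and $\gamma_N$,
\[
  e^{-C_1t}\ge\int_BU_\phi\,\dd\gamma_N
  =\int\phi\;\sE_n1_B\,\dd\gamma_n
  \ge c_0e^{-(C_2+14)t}.
\]
As $t\ge1$, this is impossible once $C_1>C_2+14+\log(1/c_0)$.
\end{proof}

\section{Proofs for covariance testing}
\label{app:covariance}

Write $R=\sqrt{b/n}+(1+r)e^{2b/n}-1$. We always have $R\ge r+\sqrt{b/n}$. Moreover, $R\asymp r+\sqrt{b/n}$ for $b\le n$, and $R\asymp(1+r)e^{2b/n}$ for $b\ge n$.

\subsection{Proof of Theorem~\ref{thm:covariance}}

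\begin{proof}
\textit{Lower bound.}
Let $P_0$ be the null law of the sample. Let $Q_\lambda$ be the mixture over $\Sigma=I_d+\lambda vv^\top$, with $v$ uniform on $\{\pm d^{-1/2}\}^d$. It is the law of $Z+\sqrt\lambda\,\xi v^\top$, where $Z$, $\xi\sim N(0,I_n)$ and $v$ are independent. Let $\widetilde Q_\lambda$ be the conditional law given $|\xi|^2\le10n$, an event of probability at least $9/10$. With independent copies of the conditioned variables,
\[
  M\coloneqq1+\chi^2(\widetilde Q_\lambda\|P_0)=\mE\exp\{\lambda\langle\xi,\xi'\rangle\langle v,v'\rangle\}.
\]
Given $\xi,\xi'$, the expectation is at most $\exp\{\lambda^2\langle\xi,\xi'\rangle^2/(2d)\}$ and at most $\cosh(\lambda\langle\xi,\xi'\rangle)$. Since $|\langle\xi,\xi'\rangle|\le10n$,
\[
  M\le e^{50\lambda^2n^2/d},
  \qquad
  M\le e^{10\lambda n}.
\]
Alternatively, we may remove the conditioning on $\xi$ and integrate over it. This gives
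\[
  M-1\le\tfrac{10}9\bigl\{(1-10\lambda^2n/d)^{-1/2}-1\bigr\},
  \qquad
  M-1\le\tfrac{10}9\bigl(e^{5\lambda^2n}-1\bigr),
\]
where the first bound requires $10\lambda^2n<d$. Now
\[
  r\le\frac{\sqrt{da}}n+\frac an+\sqrt{\frac dn}+\sqrt{\frac an},
\]
and the four terms correspond, in order, to the four bounds on $M$. Take $\lambda_0=cr$ with $c$ small, and use the bound for the largest term. This gives $M\le e^{a/10}$ at $\lambda=\lambda_0$. By Cauchy--Schwarz, every level-$\alpha$ test has $\widetilde Q_{\lambda_0}\phi\le\sqrt{M\alpha}\le4^{-0.45}<0.54$. Hence $Q_{\lambda_0}(1-\phi)\ge2/5$.

Suppose errors $(\alpha,\beta)$ are achievable at separation $\rho$. Since $\beta<2/5$, we must have $\rho>\lambda_0$. Comparing Gaussian densities for each fixed $v$ gives the inequality of measures
\[
  Q_\rho\ge\left(\frac{1+\lambda_0}{1+\rho}\right)^{n/2}Q_{\lambda_0}.
\]
Applying it to $1-\phi$, we obtain
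\begin{equation}
\label{eq:cov-lower}
  1+\rho\ge(1+cr)\left(\frac2{5\beta}\right)^{2/n}\ge\frac4{25}(1+cr)e^{2b/n}.
\end{equation}
Finally, convexity gives
\[
  \KL(P_0\|Q_\rho)\le\frac n2\left\{\log(1+\rho)-\frac\rho{1+\rho}\right\}\le\frac{n\rho^2}4,
\]
so \eqref{eq:kim} yields $\rho\ge\sqrt{b/n}$. If $b\le n$, this and $\rho>cr$ prove $\rho\gtrsim R$. If $b>n$, then $\rho\ge1$, and \eqref{eq:cov-lower} proves it.

\medskip\noindent\textit{Upper bound.}
We use the following fact from \citet[Theorem~II.13]{DavidsonSzarek2001}. For a standard Gaussian $p\times q$ matrix $Z$, with probability at least $1-2e^{-x}$, the square roots of all eigenvalues of $Z^\top Z$ lie within $\sqrt q+\sqrt{2x}$ of $\sqrt p$. For $q>p$ the lower bound is vacuous.

First suppose $d+a+b\le c'n$, where $c'$ is a small universal constant. Write $X=Z\Sigma^{1/2}$ and $\widehat\Sigma=X^\top X/n$. Except with probability $\alpha\beta$,
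\[
  \|Z^\top Z/n-I_d\|_{\op}\le\epsilon\coloneqq C\sqrt{(d+a+b)/n}\le1/4.
\]
On this event, $\|\widehat\Sigma-\Sigma\|_{\op}\le\epsilon(1+\|\Sigma-I_d\|_{\op})$. The test that rejects when $\|\widehat\Sigma-I_d\|_{\op}>\epsilon$ therefore has the required errors at $\rho=3\epsilon\lesssim R$.

Otherwise $R\ge\sqrt{c'}$, so $R\gtrsim1+R\ge(1+r)e^{2b/n}$. Under the null, with probability at least $1-\alpha$,
\[
  \|XX^\top-dI_n\|_{\op}\le C\bigl\{\sqrt{d(n+a)}+n+a\bigr\}\le\tau\coloneqq C'n(1+r),
\]
where we take $C'\ge1$. Reject when $\|XX^\top-dI_n\|_{\op}>\tau$, and set $\rho=16e(\tau/n)e^{2b/n}\lesssim R$.

Since $\rho>1$, every alternative has an eigenvalue $\lambda\ge\rho$. Then $XX^\top=\lambda zz^\top+V$, where $z\sim N(0,I_n)$ is independent of $V$. Fix $V$. If two values $z,z'$ both lead to acceptance, then
\[
  \tfrac12|z-z'|\,|z+z'|\le\|zz^\top-z'z'^\top\|_{\op}\le2\tau/\lambda.
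\]
The accepted values of $z$ thus lie in two balls of radius $2\sqrt{\tau/\lambda}$. Among balls of a given radius, the centered one has the largest Gaussian measure. By \eqref{eq:chisq}, the type II error is at most
\[
  2\left(\frac{4e\tau}{n\lambda}\right)^{n/2}\le2^{1-n}e^{-b}\le\beta.
  \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exponents}}

\begin{proof}
By Theorem~\ref{thm:covariance}, testing at separation $\sqrt d$ requires $re^{2b/n}\lesssim\sqrt d$, and it is possible when $R/\sqrt d$ is below a universal constant.

Let $a=L$ and $b=\log4$. Since $r\ge\sqrt{dL}/n$, we need $n\gtrsim\sqrt L$. Conversely, $d\ge L$ gives $R/\sqrt d\lesssim n^{-1/2}+\sqrt L/n$, which is small for $n\ge C\sqrt L$.

Let $a=\log4$ and $b=L$. Then $r\asymp\sqrt{d/n}$, so we need $e^{2L/n}\lesssim\sqrt n$, and hence $n\gtrsim L/\log(e+L)$. Conversely, if $n\ge AL/\log(e+L)$, then
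\[
  \frac R{\sqrt d}\lesssim\frac{(e+L)^{2/A}}{\sqrt n}+\frac{(e+L)^{2/A}-1}{\sqrt L}.
\]
The right side tends to zero as $A\to\infty$, uniformly in $L\ge1$.
\end{proof}

\end{document}
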